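\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ec}{\mathcal E}
\newcommand{\es}{e_{\rm stat}}
\newcommand{\nf}[1]{\|#1\|_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Soft}{Soft}
\DeclareMathOperator{\orth}{orth}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{The exact warm start threshold for recovery of simultaneously
low rank and two-way sparse matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
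\maketitle

\begin{abstract}
We study how good a starting point must be for efficient recovery of a low rank
matrix with few nonzero rows and columns. The loss is restricted strongly convex
and smooth, with condition number $\kappa$. We are given sparse estimates of the
column and row spaces of the target, with largest principal angles $\theta_1$ and
$\theta_2$. We propose an algorithm, AGT (Anchored Gradient Thresholding), that
converges linearly up to statistical error whenever
\[
\cot^2\theta_1+\cot^2\theta_2>\frac{(\kappa-1)^2}{4\kappa}.
\]
The guarantee involves no singular value of the target and holds at every noise
level. At a fixed margin from the threshold, the sparsity is inflated by a factor
$O(\kappa)$. The threshold is exact: if the inequality is reversed and planted
clique is hard, then no polynomial time algorithm using values and gradients of
the loss can reduce the initial error by a fixed fraction, even without noise. The
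result improves the convergence theorem of Yu, Gupta and Kolar and its later
preconditioned versions, and it determines the largest possible basin of
attraction in Frobenius and in operator norm. We give an application to multi-task
learning.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In sparse reduced-rank regression, biclustering and sparse bilinear inverse
problems, the parameter is a matrix that has low rank and is supported on a few
rows and columns. Either structure alone can be handled by convex relaxation. For
the two together, combining the usual convex penalties does essentially no better
than using one of them \cite{Oymak}. Nonconvex methods do exploit both structures,
but their general guarantees are local. Their reach is therefore decided by what
they ask of the starting point.

We consider the problem of minimizing a differentiable loss $f$ over
\[
\Xi(r,s_1,s_2)=\{\Theta\in\RR^{m_1\times m_2}:\ \rank(\Theta)\le r,\
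\|\Theta\|_{2,0}\le s_1,\ \|\Theta^\top\|_{2,0}\le s_2\},
\]
where $\|\cdot\|_{2,0}$ counts nonzero rows. The goal is to estimate a nonzero
target $\Theta^*\in\Xi(r,s_1^*,s_2^*)$. On sets of this form, $f$ is
$\mu$-strongly convex and $L$-smooth. Throughout,
\begin{equation}
\label{eq:constants}
\kappa=\frac L\mu,\qquad \delta=\frac{L-\mu}{L+\mu},\qquad
\gamma=\frac{\delta}{\sqrt{1-\delta^2}}=\frac{\kappa-1}{2\sqrt\kappa}.
\end{equation}
We write $\sigma_{\max}$ and $\sigma_{\min}$ for the extreme nonzero singular
values of $\Theta^*$, and $\tau=\sigma_{\max}/\sigma_{\min}$.

Yu, Gupta and Kolar \cite{YGK} proved that factored gradient descent with hard
thresholding (GDT) converges linearly, up to a statistical error $\es$, from a
Frobenius ball of radius of order $\sigma_{\min}/\sqrt\kappa$. Their rate, sparsity
level and final error all deteriorate with $\tau$. Preconditioning has since
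removed $\tau$ \cite{Latent,ZFZW}. The theorem of \cite{ZFZW} still needs a ball of
the same order, noise that is small relative to $\sigma_{\min}$, and sparsity
levels of order $\kappa^2s_i^*$. These results do not say what a starting point
actually has to provide.

This paper makes two contributions. The first is an algorithm that needs only
estimates $U_0,V_0$ of the column and row spaces of $\Theta^*$, which we call
\emph{anchors}. It converges as soon as their angles satisfy
$\cot^2\theta_1+\cot^2\theta_2>\gamma^2$. One anchor may be missing, and the
condition then reads
\[
\cos\theta>\frac{L-\mu}{L+\mu}.
\]
In words, the correlation of the remaining anchor with the truth has to exceed the
restricted isometry constant. Table~\ref{tab} compares the guarantees.

The second contribution is a matching lower bound. Under the planted clique
hypothesis, the constant $\gamma^2$ cannot be lowered for any polynomial time
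algorithm that queries $f$ and $\nabla f$. This holds for every condition number
and every division of the accuracy between the two anchors, up to a rationality
convention. As a consequence, the largest Frobenius ball from which recovery can be
guaranteed has radius
\[
\frac{4\sqrt\kappa\,(\kappa+1)}{\kappa^2+6\kappa+1}\,\sigma_{\min}.
\]

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\hline
 & GDT \cite{YGK} & Scaled thresholding \cite{ZFZW} & AGT\\
\hline
Start & distance $\lesssim\sigma_{\min}/\sqrt\kappa$
      & distance $\lesssim\sigma_{\min}/\sqrt\kappa$
      & $\cot^2\theta_1+\cot^2\theta_2>\gamma^2$\\
Noise $\es$ & $\lesssim\mu\sigma_{\min}/\sqrt\kappa$
      & $\lesssim\mu\sigma_{\min}/\sqrt\kappa$ & arbitrary\\
$s_i/s_i^*$ & $\kappa^2\tau^2$ & $\kappa^2$ & $\kappa$\\
Gradients & $\kappa\tau\log(1/\epsilon)$ & $\kappa\log(1/\epsilon)$
      & $\kappa\log(1/\epsilon)$\\
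Final error & $\sqrt\tau\,\es/\mu$ & $\es/\mu$ & $\es/\mu$\\
\hline
\end{tabular}
\caption{Guarantees up to constants. The conditions of \cite[Theorem~2]{ZFZW}
concern an expected loss and robust gradient estimates, and are translated into our
notation. The last column takes a fixed relative margin from the threshold, with
$\cot^2\theta_1+\cot^2\theta_2$ bounded away from zero. Theorem~\ref{thm:main}
gives the full dependence.}
\label{tab}
\end{table}

\subsection{Related Work}

{\bf Simultaneously Sparse and Low-rank Recovery.} Besides \cite{YGK}, the closest
results for general losses are \cite{Latent,ZFZW}. They add a scale invariant hard
thresholding step to the scaled gradient descent of \cite{TMC}. For linear
measurements, Lee, Wu and Bresler \cite{LWB} analyze sparse power factorization.
The ideas of starting from an estimate of one singular subspace, and of
concatenating subspace estimates during the iteration, are already in their work.
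Their guarantees need a small restricted isometry constant and bounded noise, and
depend on $\tau$ when $r>1$. Other local results concern Riemannian thresholding
\cite{EKPU} and reweighted least squares \cite{KM}. The latter converges
quadratically, from a neighborhood that shrinks with the dimension. The obstacles
to a global result are discussed in \cite{FGJR}.

{\bf Tangent Spaces, Sketches and Thresholding.} Minimizing a loss over a tangent
space of a fixed rank manifold is the Gauss--Newton step; see \cite{RISRO}.
Estimating the range of a matrix from its product with a fixed test matrix is the
basic step of randomized low rank approximation \cite{HMT}. We combine the two,
with the anchors as test matrices. The resulting inequality, Lemma~\ref{lem:update},
is where the two squared cotangents add. Soft thresholding at an order statistic is
an established device \cite{Maleki,LB}. For sparsity alone, or rank alone,
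inflation linear in $\kappa$ was obtained in \cite{AS}, and \cite{LMW} gives a
conditional barrier to improving it for the objective value in sparse least
squares.

{\bf Computational Lower Bounds.} Planted clique reductions for sparse low rank
problems go back to \cite{BR,MW}. We borrow their view of the adjacency matrix as a
sparse rank one signal plus noise. Making a function agree with an uninformative one
at all points that an algorithm can find is a classical idea of oracle complexity
\cite{NY}. Our construction joins these ideas in the presence of a warm start, and
loses nothing in the condition number. We know of no earlier matching upper and
lower bounds on the initialization for this problem.

\subsection{Organization of the paper}

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:theory} contains
the conditions and the two theorems, and derives each theorem from a few lemmas.
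Section~\ref{sec:mtl} treats multi-task learning. All remaining proofs are in
Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Anchored Gradient Thresholding}
\label{sec:alg}

For a matrix $U$ with orthonormal columns, let $P_U=UU^\top$ and
$P_U^\perp={\rm Id}-P_U$, and let $\supp(U)$ be the set of its nonzero rows. We
allow $U$ to be empty, that is, to have no columns; then $P_U=0$. We write
$\orth(A)$ for an orthonormal basis of the column space of $A$. Define the linear
space
\[
\Tc(U,V)=\{Z:\ P_U^\perp ZP_V^\perp=0\}.
\]
The orthogonal projection onto it is $P_\Tc Z=Z-P_U^\perp ZP_V^\perp$.

The operation $\Soft_I(A,s)$ leaves the rows of $A$ in the index set $I$ unchanged.
Let $\lambda$ be the $s$th largest $\ell_2$ norm among the other rows, with
$\lambda=0$ if there are fewer than $s$ of them. Each nonzero row $A_i$ with
$i\notin I$ is multiplied by $(1-\lambda/\|A_i\|_2)_+$. At most $s$ rows outside
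$I$ survive. The operation $\Soft_{I,J}$ applies $\Soft_I(\cdot,s_1)$ to the rows
and then $\Soft_J(\cdot,s_2)$ to the columns.

\begin{algorithm}[ht]
\caption{Anchored Gradient Thresholding (AGT)}
\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} anchors $U_0,V_0$; any matrix $\Theta^0$, for example $0$
\STATE {\bf Parameters:} step size $\eta$; rank $r$; sparsity levels $s_1,s_2$;
       loop lengths $T,M$
\STATE $Z^0=\Theta^0$, \ $I_0=\supp(U_0)$, \ $J_0=\supp(V_0)$
\FOR{$t=1$ {\bf to} $T$}
\STATE $U_t=\orth\big[U_0,\ \Soft_{I_0}(Z^{t-1}V_0,s_1)\big]$
\STATE $V_t=\orth\big[V_0,\ \Soft_{J_0}((Z^{t-1})^\top U_0,s_2)\big]$
\STATE $I_t=\supp(U_t)$, \ $J_t=\supp(V_t)$, \ $\Tc_t=\Tc(U_t,V_t)$
\STATE $Z\leftarrow\Soft_{I_t,J_t}(P_{\Tc_t}Z^{t-1})$
\STATE repeat $M$ times: \
       $Z\leftarrow\Soft_{I_t,J_t}\big(Z-\eta P_{\Tc_t}\nabla f(Z)\big)$
\STATE $Z^t=Z$
\ENDFOR
\STATE {\bf Output:} $\Theta^T$, obtained from $Z^T$ by keeping the $s_1$ largest
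rows, then the $s_2$ largest columns, and then taking a best rank $r$ approximation
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} alternates between choosing a space $\Tc_t$ and taking sparse
gradient steps inside it. The new directions in lines 5 and 6 are products of the
iterate with the \emph{original} anchors. We never need the singular vectors of an
iterate to be close to those of $\Theta^*$, which is why $\sigma_{\min}$ plays no
role.

An element $Z$ of $\Tc_t$ is determined by $ZV_t$ and $Z^\top U_t$, which have at
most $2r$ columns. A step therefore costs the two products $\nabla f(Z)V_t$ and
$\nabla f(Z)^\top U_t$ and $O((m_1+m_2)r^2)$ further operations. This is the same
order as a step of GDT.

\section{Theoretical Result}
\label{sec:theory}

We state the conditions in Section~\ref{sec:cond} and the results in
Section~\ref{sec:main}. Sections~\ref{sec:sketch1} and~\ref{sec:sketch2} reduce the
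two theorems to lemmas.

\subsection{Regularity Conditions}
\label{sec:cond}

{\bf Restricted Strong Convexity and Smoothness (RSC/RSS).} The condition holds at
rank $R$ if
\begin{equation}
\label{eq:rsc}
\frac\mu2\nf{\Theta_2-\Theta_1}^2\le
f(\Theta_2)-f(\Theta_1)-\ip{\nabla f(\Theta_1)}{\Theta_2-\Theta_1}
\le\frac L2\nf{\Theta_2-\Theta_1}^2
\end{equation}
for all $\Theta_1,\Theta_2\in\Xi(R,5s_1,5s_2)$.

\medskip
Define $\theta_1,\theta_2\in[0,\pi/2]$ by
\[
\cos\theta_1=\min_x\|P_{U_0}x\|_2,\qquad \cos\theta_2=\min_y\|P_{V_0}y\|_2,
\]
where $x$ and $y$ range over the unit vectors in the column space and the row space
of $\Theta^*$, respectively. An empty anchor has angle $\pi/2$, and
$\cot0=\infty$.

\medskip
{\bf Anchors (A).} The matrices $U_0$ and $V_0$ have at most $r$ orthonormal
columns each, and at most $s_1$ and $s_2$ nonzero rows, respectively. For a number
$0<\Lambda<\infty$,
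\[
\cot^2\theta_1+\cot^2\theta_2\ge\Lambda^2.
\]
We put $C_\Lambda=1+3/\Lambda$. The rank of $\Theta^*$ may be smaller than $r$.

\medskip
Following \cite{YGK}, we measure the noise by
\[
\es=\sup\big\{\ip{\nabla f(\Theta^*)}{\Delta}:\
\Delta\in\Xi(2r,5s_1,5s_2),\ \nf\Delta\le1\big\}.
\]
Splitting a singular value decomposition into two halves gives
\begin{equation}
\label{eq:noise}
|\ip{\nabla f(\Theta^*)}{\Delta}|\le\sqrt2\,\es\nf\Delta
\qquad\text{for }\Delta\in\Xi(4r,5s_1,5s_2).
\end{equation}

{\bf Parameter Selection.} A number $\omega\in(0,1)$ measures the margin from the
threshold. We take
\begin{equation}
\label{eq:par}
s_1\ge\frac{2\kappa}{\omega}s_1^*,\qquad s_2\ge\frac{2\kappa}{\omega}s_2^*,\qquad
M\ge4\kappa\log\frac{6C_\Lambda}{\omega}.
\end{equation}

The last condition is the standard hardness assumption. Only the lower bound uses
it.

\medskip
{\bf Planted Clique (PC).} For some $a\in(0,1/2)$ and $k=\lceil m^a\rceil$, no
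randomized polynomial time test distinguishes $G(m,1/2)$ from $G(m,1/2)$ with a
uniformly planted $k$-clique with the two error probabilities summing to at most
$1/2$ for all large $m$.

\subsection{Main Result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Assume {\bf (A)}, \eqref{eq:par}, and one of the following.
\begin{enumerate}
\item[(a)] {\bf (RSC/RSS)} holds at rank $5r$, $\eta=2/(L+\mu)$, and
$(1-\omega)\Lambda\ge\gamma$.
\item[(b)] {\bf (RSC/RSS)} holds at rank $2r$, $U_0$ is empty, $\eta=1/L$, and
$(1-\omega)\Lambda\ge\sqrt\kappa$.
\end{enumerate}
Then, for every $\Theta^0$ and every $T$, the output $\Theta^T\in\Xi(r,s_1,s_2)$ of
Algorithm~\ref{alg} satisfies
\begin{equation}
\label{eq:main}
\nf{\Theta^T-\Theta^*}\le8C_\Lambda\left[\Big(1-\frac\omega4\Big)^T
\nf{\Theta^0-\Theta^*}+\frac{32}{\omega}\cdot\frac{\es}{\mu}\right].
\end{equation}
\end{theorem}

Part (a) covers, for suitable $\Lambda$ and $\omega$, all angles with
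$\cot^2\theta_1+\cot^2\theta_2>\gamma^2$. Part (b) gives up the exact threshold in
order to use only the rank $2r$ condition of \cite{YGK}. The next theorem shows
that part (a) cannot be extended.

\begin{theorem}
\label{thm:lower}
Assume {\bf (PC)}. Fix rational $0<\mu<L$, a number $\omega\in(0,1)$, and angles
$\theta_1,\theta_2\in(0,\pi/2]$ with rational sines and cosines, such that
\[
\cot^2\theta_1+\cot^2\theta_2<\gamma^2 .
\]
Consider the instances with $m_1=m_2=m+1$ in which
\begin{itemize}
\item $\Theta^*\in\Xi(1,k+1,k+1)$, $\nf{\Theta^*}=1$ and $\nabla f(\Theta^*)=0$;
\item $f$ satisfies \eqref{eq:rsc} on $\Xi(k^{1/4},k^{3/2},k^{3/2})$;
\item $U_0$ and $V_0$ are coordinate vectors with angles $\theta_1$ and $\theta_2$,
and $\Theta^0=P_{U_0}\Theta^*P_{V_0}$.
\end{itemize}
Suppose an algorithm is given $U_0,V_0,\Theta^0$ and all the numerical parameters,
and may evaluate $f$ and $\nabla f$ at arbitrary matrices. No such randomized
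polynomial time algorithm returns, on every instance with $m$ large and with
probability at least $2/3$, a matrix $\widehat\Theta$ with
\[
\nf{\widehat\Theta-\Theta^*}\le(1-\omega)\nf{\Theta^0-\Theta^*}.
\]
\end{theorem}

These instances have $\es=0$, and they satisfy \eqref{eq:rsc} on a much larger set
than Theorem~\ref{thm:main} requires. The output $\widehat\Theta$ need not be sparse
or of low rank. The admissible parameters are dense. Rationality serves only to
make the reduction exact in the bit model, where the oracle returns a requested
number of digits. The reduction also works with real arithmetic, if {\bf (PC)} is
assumed in that model.

The two theorems determine the best basin of attraction in the usual norms. Put
\[
\rho_F=\frac{4\sqrt\kappa\,(\kappa+1)}{\kappa^2+6\kappa+1},\qquad
\rho_{\rm op}=\sqrt{\frac{8\kappa}{\kappa^2+6\kappa+1}} .
\]

\begin{corollary}
\label{cor:radius}
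\begin{enumerate}
\item[(i)] Let $U_0,V_0$ span the column and row spaces of
$\Theta^0\in\Xi(r,s_1,s_2)$. Suppose $\nf{\Theta^0-\Theta^*}\le\rho\sigma_{\min}$
with $0<\rho<\rho_F$, or $\|\Theta^0-\Theta^*\|_2\le\rho\sigma_{\min}$ with
$0<\rho<\rho_{\rm op}$. Then {\bf (A)} holds with some $\Lambda>\gamma$ that
depends only on $\rho$.
\item[(ii)] In the Frobenius case, such anchors can be computed from an arbitrary
$\Theta^0$ in the ball, provided $r\ge c\rank(\Theta^*)$ and $s_i\ge cs_i^*$. Here
$c$ and $\Lambda>\gamma$ depend only on $\rho$ and $\kappa$.
\item[(iii)] Assume {\bf (PC)}, with $\mu<L$ rational. If $\rho>\rho_F$,
respectively $\rho>\rho_{\rm op}$, then no polynomial time algorithm with access to
$f$ and $\nabla f$ can guarantee arbitrarily small constant error from every start
in the corresponding ball, even when $\es=0$.
\end{enumerate}
\end{corollary}

The proof is in Section~\ref{sec:pf-radius}.

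\medskip
{\bf Comparison with GDT.} Theorem~\ref{thm:main}(b) applies whenever the main
theorem of \cite{YGK} does. The proof in \cite{YGK} uses the quantity displayed
there as $I_0$ as a bound on the \emph{squared} factor distance, and we read the
initialization condition accordingly. It then implies
$\nf{\Theta^0-\Theta^*}\le\sigma_{\min}/(15\sqrt\kappa)$. The step size in
\cite{YGK} allows a relative decrease of at most $1/(640\kappa\tau)$ per step in
their bound. This has to offset a thresholding factor $1+2/\sqrt{c-1}$, where
$c=s_i/s_i^*$, so $c\ge10^6\kappa^2\tau^2$.

Now take $\omega=1/2$ and $s_i=\lceil4\kappa s_i^*\rceil$. Our {\bf (RSC/RSS)} is
then weaker than theirs, and our $\es$ is no larger. Let $V_0$ span the row space
of a best rank $r$ approximation of $\Soft_{\emptyset,\emptyset}(\Theta^0)$. By
Lemma~\ref{lem:soft} below, that approximation is within
$\frac83\nf{\Theta^0-\Theta^*}$ of $\Theta^*$. By \eqref{eq:sin} below,
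$\sin\theta_2\le1/(5\sqrt\kappa)$, so {\bf (A)} holds with $\Lambda=2\sqrt\kappa$.
With $M=\lceil14\kappa\rceil$ we obtain
\[
\nf{\Theta^T-\Theta^*}\le20\big[(7/8)^T\nf{\Theta^0-\Theta^*}+64\,\es/\mu\big].
\]
The upper bound on $\es$ assumed in \cite{YGK} is not used.

\subsection{Proof Sketch of Theorem~\ref{thm:main}}
\label{sec:sketch1}

We state three lemmas, proved in Sections~\ref{sec:pf-soft}--\ref{sec:pf-inner},
and then derive the theorem from them in full. The first lemma bounds the loss from
thresholding.

\begin{lemma}
\label{lem:soft}
If $B$ has at most $s^*<s$ nonzero rows outside $I$, then for every $A$,
\[
\nf{\Soft_I(A,s)-B}^2\le\frac{s}{s-s^*}\nf{A-B}^2 .
\]
The same bound holds when $\rank(B)\le s^*$ and $\Soft_I(A,s)$ is replaced by the
result of soft thresholding the singular values of $A$ at the $s$th largest one.
\end{lemma}

Put
\[
\xi=\Big(1-\frac{\omega}{2\kappa}\Big)^{-1/2}.
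\]
By \eqref{eq:par}, we have $s_i/(s_i-s_i^*)\le\xi^2\le(1-\omega/2)^{-1}\le2$. Let
$\Tc_0=\Tc(U_0,V_0)$, which is contained in every $\Tc_t$. For $t\ge1$ define the
total, tangent and normal errors
\[
d_t=\nf{Z^t-\Theta^*},\qquad a_t=\nf{P_{\Tc_t}(Z^t-\Theta^*)},\qquad
N_t=\nf{P_{U_t}^\perp\Theta^*P_{V_t}^\perp}.
\]
Set $d_0=a_0=\nf{\Theta^0-\Theta^*}$ and $N_0=0$.

The second lemma shows that a small tangent error produces a small normal error in
the next round. It does not involve $f$.

\begin{lemma}
\label{lem:update}
Under {\bf (A)} and \eqref{eq:par}, for every $t\ge1$,
\[
\Lambda N_t\le\xi\nf{P_{\Tc_0}(Z^{t-1}-\Theta^*)}\le\xi a_{t-1}.
\]
\end{lemma}

The third lemma gives the converse: the inner loop brings the tangent error down to
a multiple of the normal error.

\begin{lemma}
\label{lem:inner}
Under the conditions of Theorem~\ref{thm:main}, for every $t\ge1$ we have
$Z^t\in\Tc_t$ and
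\[
a_t\le\sqrt2\,e^{-M/(4\kappa)}d_{t-1}
+\Big(1-\frac\omega2\Big)\frac{\Lambda N_t}{\xi}+\frac{8\es}{\mu}.
\]
\end{lemma}

To combine them, let $E_t=\max\{a_t,\Lambda N_t/(2\xi)\}$. Then $E_0=d_0$ and
$d_t\le a_t+N_t\le C_\Lambda E_t$. The choice of $M$ gives
$\sqrt2e^{-M/(4\kappa)}C_\Lambda\le\omega/4$. Lemmas~\ref{lem:update}
and~\ref{lem:inner} therefore yield
\[
a_t\le\Big(\frac\omega4+1-\frac\omega2\Big)E_{t-1}+\frac{8\es}\mu,
\qquad \frac{\Lambda N_t}{2\xi}\le\frac12E_{t-1}.
\]
Hence $E_t\le(1-\omega/4)E_{t-1}+8\es/\mu$, and
\[
d_T\le C_\Lambda\Big[(1-\omega/4)^Td_0+\frac{32\es}{\omega\mu}\Big].
\]
Each of the three operations in the output line is a nearest point map onto a set
that contains $\Theta^*$, so it at most doubles the error. None of them enlarges the
row or column support. This proves \eqref{eq:main}. \qed

\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
\label{sec:sketch2}

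After rescaling $f$ we may assume $\mu=1-\delta$ and $L=1+\delta$. Index the
coordinates by $0,1,\dots,m$. Given a graph on $\{1,\dots,m\}$, let $W_{ij}=1$ if
$i=j$ or $ij$ is an edge, and $W_{ij}=-1$ otherwise. Row $0$ and column $0$ of $W$
are zero. Set
\[
U_0=V_0=e_0,\qquad \Theta^0=\cos\theta_1\cos\theta_2\,e_0e_0^\top,\qquad
N=\sin\theta_1\sin\theta_2,
\]
and
\[
f_0(\Theta)=\frac12\nf{\Theta-\Theta^0}^2-\frac Nk\ip{W}{\Theta-\Theta^0}.
\]
The function $f_0$ and its gradient can be computed from the graph. If the graph
has a planted clique $K$, put $u=\mathbf 1_K/\sqrt k$ and
\[
\Theta^*=(\cos\theta_1\,e_0+\sin\theta_1\,u)(\cos\theta_2\,e_0+\sin\theta_2\,u)^\top,
\qquad D=\nf{\Theta^*-\Theta^0}.
\]
The difference $\Theta^*-\Theta^0$ lies in
$\Ec={\rm span}\{ue_0^\top,e_0u^\top,uu^\top\}$.

Fix a small rational $\epsilon\in(0,\min\{\omega,1/2\}]$. Call $\Theta$
\emph{informative} if $X=\Theta-\Theta^0$ is nonzero and
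$\nf{P_\Ec X}\ge\epsilon\nf X$. If $\Theta$ is not informative, then
\begin{equation}
\label{eq:far}
\nf{\Theta-\Theta^*}^2\ge\nf X^2-2\epsilon D\nf X+D^2\ge(1-\epsilon^2)D^2
>(1-\omega)^2D^2 .
\end{equation}
The first lemma turns $f_0$ into a valid instance by changing it only at
informative points. The second shows that any informative point reveals the
presence of the clique. They are proved in Sections~\ref{sec:pf-hard}
and~\ref{sec:pf-test}.

\begin{lemma}
\label{lem:hard}
Let $\epsilon$ be a small enough constant. With probability $1-o(1)$ over the
planted graph, there is a continuously differentiable $f$ that satisfies
\eqref{eq:rsc} on $\Xi(k^{1/4},k^{3/2},k^{3/2})$, has $\nabla f(\Theta^*)=0$, and
has the same value and gradient as $f_0$ at every point that is not informative.
\end{lemma}

\begin{lemma}
\label{lem:test}
There is a polynomial time procedure with input $(W,\Theta)$ that has two
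properties. For a planted graph, it accepts every informative $\Theta$. For
$G(m,1/2)$, with probability $1-o(1)$ it rejects all $\Theta$ simultaneously.
\end{lemma}

Suppose that an algorithm as in Theorem~\ref{thm:lower} exists. Given a graph, run
it with the oracle for $f_0$, and stop it at its polynomial time bound. Apply
Lemma~\ref{lem:test} to every query and to the output. Declare the graph planted if
any of these points is accepted. Under $G(m,1/2)$ this test errs with probability
$o(1)$.

For a planted graph on which $f$ exists, compare this run with the run on $f$ that
uses the same random bits. The two runs agree up to and including the first
informative query. If there is no such query, they have the same output. With
probability at least $2/3$ the run on $f$ succeeds, and its output is then
informative by \eqref{eq:far}. In that event the run on $f_0$ has an informative
query or output, and the test declares the graph planted. The two error
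probabilities sum to at most $1/3+o(1)$, which contradicts {\bf (PC)}. \qed

\section{Application to Multi-task Learning}
\label{sec:mtl}

Consider two-way sparse reduced-rank regression \cite{MMS,YGK} with $n$ samples,
$m_1$ predictors and $m_2$ tasks:
\[
Y=X\Theta^*+E,\qquad f(\Theta)=\frac1{2n}\nf{Y-X\Theta}^2 .
\]

{\bf Multi-task Model (MTM).} The entries of $E$ are independent, centered and
sub-Gaussian with variance proxy $\sigma^2$. The design $X$ is fixed. With
$s_i=\lceil2\kappa s_i^*/\omega\rceil$, it satisfies
$\mu\|v\|_2^2\le\|Xv\|_2^2/n\le L\|v\|_2^2$ for all $v$ with at most $10s_1$ nonzero
entries.

\medskip
This condition implies {\bf (RSC/RSS)} at every rank. Put
\[
\Psi=r(s_1^*+s_2^*)+s_1^*\log\frac{em_1}{s_1^*}+s_2^*\log\frac{em_2}{s_2^*}.
\]
Here and below, $C$ denotes an absolute constant.

\begin{lemma}
\label{lem:stat}
Under {\bf (MTM)}, $\es\le C\sigma\sqrt{L\kappa\Psi/(\omega n)}$ with probability at
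least $1-e^{-\Psi}$.
\end{lemma}

The proof is in Section~\ref{sec:pf-stat}. Substituting into
Theorem~\ref{thm:main}(a) gives the following.

\begin{corollary}
\label{cor:mtl}
Assume {\bf (MTM)} and $(1-\omega)\Lambda\ge\gamma$, and choose $\eta$ and $M$ as in
Theorem~\ref{thm:main}(a). With probability at least $1-e^{-\Psi}$, for all anchors
satisfying {\bf (A)}, all $\Theta^0$ and all $T$,
\[
\nf{\Theta^T-\Theta^*}\le8C_\Lambda\Big(1-\frac\omega4\Big)^T\nf{\Theta^0-\Theta^*}
+\frac{C\,C_\Lambda\kappa}{\omega^{3/2}}\cdot\sigma\sqrt{\frac{\Psi}{\mu n}} .
\]
\end{corollary}

The event does not depend on the anchors, so they may be computed from the same
data. For fixed $\mu,L,\omega,\Lambda$, the last term has the order
$\sigma\sqrt{\Psi/n}$ of the minimax rate in \cite{MMS}, whatever the singular
values of $\Theta^*$ are. The logarithms are slightly smaller than in \cite{YGK},
only because supports are counted more carefully. The corollary presupposes
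anchors, and finding them from the data may need a condition on the signal strength.

\section{Technical Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:soft}}
\label{sec:pf-soft}

Rows in $I$ are unchanged, so we may delete them. Let $A'$ be the thresholded
matrix, $G=A-A'$ and $d=\nf{A'-B}$. If $\lambda=0$ there is nothing to prove.
Otherwise every row of $G$ has norm at most $\lambda$, at least $s$ rows have norm
exactly $\lambda$, and $\ip{G_i}{A'_i}\ge0$ for all $i$. Let $P$ be the coordinate
projection onto the nonzero rows of $B$, and $P^\perp={\rm Id}-P$. Then
\begin{equation}
\label{eq:four}
PB=B,\qquad \nf G^2\ge s\lambda^2,\qquad \nf{PG}^2\le s^*\lambda^2,\qquad
\ip{G}{P^\perp A'}\ge0 .
\end{equation}
It follows that $\ip G{A'-B}\ge\ip{PG}{A'-B}\ge-\lambda\sqrt{s^*}\,d$, and so
\[
\nf{A-B}^2\ge d^2-2\lambda\sqrt{s^*}\,d+s\lambda^2\ge(1-s^*/s)\,d^2 .
\]
For singular values, let $P$ project onto the column space of $B$. Now
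$\|G\|_2\le\lambda$, at least $s$ singular values of $G$ equal $\lambda$, and
$A'G^\top$ is positive semidefinite. Hence \eqref{eq:four} holds again, and so does
the conclusion. \qed

\subsection{Proof of Lemma~\ref{lem:update}}
\label{sec:pf-update}

The second inequality holds because $\Tc_0\subseteq\Tc_{t-1}$ and $a_0=d_0$. For the
first, we may assume that both angles are positive, since otherwise $N_t=0$. Write
\[
\Delta=Z^{t-1}-\Theta^*,\qquad A=\Soft_{I_0}(Z^{t-1}V_0,s_1).
\]
Every $y$ in the row space of $\Theta^*$ satisfies
$\cot\theta_2\|P_{V_0}^\perp y\|_2\le\|V_0^\top y\|_2$. We apply this to the rows of
$P_{U_t}^\perp\Theta^*$. The span of $V_t$ contains $V_0$, and the span of $U_t$
contains both $U_0$ and $A$. Therefore
\begin{align*}
\cot\theta_2\cdot N_t
&\le\cot\theta_2\nf{P_{U_t}^\perp\Theta^*P_{V_0}^\perp}
\le\nf{P_{U_t}^\perp\Theta^*V_0}\\
&=\nf{P_{U_t}^\perp(A-\Theta^*V_0)}
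\le\nf{P_{U_0}^\perp A-P_{U_0}^\perp\Theta^*V_0}.
\end{align*}
The projection $P_{U_0}^\perp$ involves only the rows in $I_0$, and $\Soft_{I_0}$
involves only the other rows. Thus
$P_{U_0}^\perp A=\Soft_{I_0}(P_{U_0}^\perp Z^{t-1}V_0,s_1)$, and
$P_{U_0}^\perp\Theta^*V_0$ has at most $s_1^*$ nonzero rows outside $I_0$.
Lemma~\ref{lem:soft} gives the first of the bounds
\[
\cot\theta_2\cdot N_t\le\xi\nf{P_{U_0}^\perp\Delta P_{V_0}},\qquad
\cot\theta_1\cdot N_t\le\xi\nf{P_{U_0}\Delta P_{V_0}^\perp},
\]
and the second follows by transposition. For an empty anchor the corresponding
bound reads $0\le0$. The two matrices on the right are mutually orthogonal blocks
of
\[
P_{\Tc_0}\Delta=P_{U_0}\Delta P_{V_0}+P_{U_0}^\perp\Delta P_{V_0}
+P_{U_0}\Delta P_{V_0}^\perp .
\]
Squaring and adding gives
$(\cot^2\theta_1+\cot^2\theta_2)N_t^2\le\xi^2\nf{P_{\Tc_0}\Delta}^2$. \qed

\subsection{Proof of Lemma~\ref{lem:inner}}
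\label{sec:pf-inner}

We drop the subscript $t$ from $U,V,I,J,\Tc,N$ and put $\bar\Theta=P_\Tc\Theta^*$.
We have $|I|\le2s_1$ and $|J|\le2s_2$. Elements of $\Tc$ have rank at most $4r$. In
case (b), $V=V_0$ and $U$ has at most $r$ columns, so they have rank at most $2r$.

\medskip
{\bf Thresholding inside $\Tc$.} Every $Y\in\Tc$ vanishes on $I^c\times J^c$. Hence
the row step of $\Soft_{I,J}$ reads and changes only the block $I^c\times J$, and
the column step only the block $I\times J^c$. A diagonal matrix that equals the
identity on $I$ commutes with $P_U$, and likewise for $J$ and $P_V$. So rescaling
rows outside $I$ and columns outside $J$ commutes with $P_\Tc$. In particular,
$\Soft_{I,J}$ maps $\Tc$ into $\Tc$, and all inner iterates lie in $\Tc$.

For $i\notin I$, row $i$ of $\bar\Theta$ is row $i$ of $\Theta^*P_V$. Thus
$\bar\Theta$ has at most $s_1^*$ nonzero rows outside $I$, and similarly at most
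$s_2^*$ nonzero columns outside $J$. Applying Lemma~\ref{lem:soft} to the two
disjoint blocks gives
\begin{equation}
\label{eq:softT}
\nf{\Soft_{I,J}(Y)-\bar\Theta}\le\xi\nf{Y-\bar\Theta}\qquad\text{for }Y\in\Tc .
\end{equation}
Let $b_j$ be the distance to $\bar\Theta$ after $j$ inner steps. Then $b_M=a_t$, and
\eqref{eq:softT} gives $b_0\le\sqrt2\,d_{t-1}$.

\medskip
{\bf Restriction to a sparse subspace.} Let $Z$ be the $j$th inner iterate and
$Y=Z-\eta P_\Tc\nabla f(Z)$. Let $I'$ consist of $I$, the nonzero rows of $Z$ and of
$\Theta^*$, and the $s_1$ largest rows of $Y$ outside $I$ (all of them, if there are
fewer). Define $J'$ in the same way. Then $|I'|\le5s_1$ and $|J'|\le5s_2$.

Let $\Sc$ be the space of elements of $\Tc$ supported on $I'\times J'$. Restriction
to $I'\times J'$ commutes with $P_\Tc$, so $P_\Sc$ is the composition of these two
projections. Consequently $Z\in\Sc$ and $P_\Sc\Theta^*=\bar\Theta$. Passing from $Y$
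to $P_\Sc Y$ changes neither threshold, and removes only rows and columns that are
thresholded to zero anyway. Hence $\Soft_{I,J}(Y)=\Soft_{I,J}(P_\Sc Y)$, and by
\eqref{eq:softT},
\begin{equation}
\label{eq:step}
b_{j+1}\le\xi\nf{Z-\eta P_\Sc\nabla f(Z)-\bar\Theta}.
\end{equation}

\medskip
{\bf Case (a).} The linear space $\Hc=\Sc+\RR\Theta^*$ lies in $\Xi(5r,5s_1,5s_2)$,
so $f$ is $\mu$-strongly convex and $L$-smooth on $\Hc$. Put $\Delta=Z-\Theta^*$ and
$G=P_\Hc(\nabla f(Z)-\nabla f(\Theta^*))$. The standard inequality for such
functions \cite[Theorem~2.1.12]{Nesterov} is
\[
\ip G\Delta\ge\frac{\mu L}{\mu+L}\nf\Delta^2+\frac1{\mu+L}\nf G^2 .
\]
With $\eta=2/(L+\mu)$ it gives $\nf{\Delta-\eta G}\le\delta\nf\Delta$. The matrix in
\eqref{eq:step} equals $P_\Sc(\Delta-\eta G)-\eta P_\Sc\nabla f(\Theta^*)$, and
$\nf\Delta^2=b_j^2+N^2$. Using \eqref{eq:noise} and $\xi\le\sqrt2$, we get
\[
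b_{j+1}\le q\sqrt{b_j^2+N^2}+2\eta\es,\qquad q=\xi\delta .
\]
Since $1-\delta^2=4\kappa/(\kappa+1)^2\ge1/\kappa$, we have
$\xi^{-2}-\delta^2\ge(1-\omega/2)(1-\delta^2)$. Therefore
\[
1-q^2\ge\frac{1-\delta^2}{2}\ge\frac1{2\kappa},\qquad
1-q\ge\frac{1-\delta}4,\qquad
g:=\frac q{\sqrt{1-q^2}}\le\frac{\gamma}{\sqrt{1-\omega/2}} .
\]
The map $b\mapsto q\sqrt{b^2+N^2}$ is nondecreasing and $q$-Lipschitz on
$[0,\infty)$, and it fixes $gN$. So $(b_{j+1}-gN)_+\le q(b_j-gN)_++2\eta\es$. As
$\eta/(1-\delta)=1/\mu$, iteration gives
\begin{equation}
\label{eq:inner}
b_M\le q^Mb_0+gN+8\es/\mu .
\end{equation}

\medskip
{\bf Case (b).} Here $\Sc\subseteq\Xi(2r,5s_1,5s_2)$. Put $G=P_\Sc\nabla f(Z)$ and
$\bar e=\sqrt2\,\es$. By \eqref{eq:rsc} and \eqref{eq:noise}, every $Z'\in\Sc$
satisfies $f(Z')\ge f(\Theta^*)-\bar e^2/(2\mu)$. Taking $Z'=Z-G/L$ and using
smoothness gives the first of the following bounds. The other two are direct from
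\eqref{eq:rsc} and \eqref{eq:noise}:
\begin{align*}
\nf G^2&\le2L\big(f(Z)-f(\Theta^*)+\bar e^2/(2\mu)\big),\\
\ip G{Z-\bar\Theta}&\ge f(Z)-f(\bar\Theta)+\mu b_j^2/2,\\
f(\bar\Theta)-f(\Theta^*)&\le\bar eN+LN^2/2 .
\end{align*}
Expanding the square, we find
\[
\nf{Z-G/L-\bar\Theta}^2
\le\Big(1-\frac1\kappa\Big)b_j^2+N^2+\frac{2\bar eN}L+\frac{\bar e^2}{\mu L}
\le\Big(1-\frac1\kappa\Big)b_j^2+\Big(N+\frac{\bar e}{\sqrt{\mu L}}\Big)^2 .
\]
Now put $q=\xi\sqrt{1-1/\kappa}$. Then
\[
1-q^2=\frac{\xi^2(1-\omega/2)}{\kappa}\ge\frac1{2\kappa},\qquad
g:=\frac{\xi}{\sqrt{1-q^2}}=\frac{\sqrt\kappa}{\sqrt{1-\omega/2}} .
\]
Iterating \eqref{eq:step} gives $b_M^2\le q^{2M}b_0^2+g^2(N+\bar e/\sqrt{\mu L})^2$.
Since $g\bar e/\sqrt{\mu L}\le2\es/\mu$, the bound \eqref{eq:inner} holds again.

\medskip
In both cases $q^M\le e^{-M/(4\kappa)}$. Also, by the assumption on $\Lambda$,
\[
\xi g\le\frac{(1-\omega)\Lambda}{1-\omega/2}\le\Big(1-\frac\omega2\Big)\Lambda .
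\]
Substituting these two bounds in \eqref{eq:inner} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:hard}}
\label{sec:pf-hard}

We use a standard estimate. Let $B$ be a symmetric $m\times m$ matrix with diagonal
in $[-1,1]$. Suppose its entries above the diagonal are independent, each a uniform
sign or zero. Then for any given $s\ge1$, with probability $1-o(1)$,
\begin{equation}
\label{eq:random}
\max_{|I|,|J|\le s}\|B_{I,J}\|_2\le C\sqrt{s\log m}.
\end{equation}
Indeed, for fixed unit vectors $x,y$, Hoeffding's inequality gives
$\Pr(x^\top By>1+t)\le e^{-t^2/4}$. Now take a union bound over at most $m^{2s}$
pairs of supports, and at most $9^{2s}$ pairs of points from $1/4$-nets of the two
unit spheres.

Write $W=kuu^\top+W'$, so that $W'$ is $W$ with the block $K\times K$ set to zero.
Let $\Xi'=\Xi(3k^{1/4},3k^{3/2},3k^{3/2})$. Apply \eqref{eq:random} conditionally on
$K$, and bound the nuclear norm of $\Delta$ by $\sqrt{\rank(\Delta)}\nf\Delta$. With
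probability $1-o(1)$,
\begin{equation}
\label{eq:Wsmall}
|\ip{W'}{\Delta}|\le Ck^{7/8}\sqrt{\log m}\,\nf\Delta\le\epsilon k\nf\Delta
\qquad\text{for all }\Delta\in\Xi' .
\end{equation}
We work on this event. Write $X=\Theta-\Theta^0$ and
\[
X^*=\Theta^*-\Theta^0=A+Nuu^\top,\qquad
A=\sin\theta_1\cos\theta_2\,ue_0^\top+\cos\theta_1\sin\theta_2\,e_0u^\top .
\]
Then $\nabla f_0(\Theta^*)=A-(N/k)W'$. Moreover,
$\nf A^2=N^2(\cot^2\theta_1+\cot^2\theta_2)$ and $D^2=\nf A^2+N^2$. By
\eqref{eq:constants}, the hypothesis on the angles says exactly that
\[
\alpha:=\nf A/D<\delta .
\]
We require $\epsilon\le(\delta-\alpha)/424$. The gradient at $\Theta^*$ will be
cancelled in two steps. The first removes $A$ and changes the curvature by about
$\alpha$. The second removes what is left and changes it by $O(\epsilon)$.

\medskip
{\bf Cancelling the main term.} If $\alpha=0$, put $f_1=f_0$. Otherwise consider the
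unit matrices $F=X^*/D$ and $H=-A/\nf A$. Their inner product is
$-\alpha\in(-1,0)$. Let $P,Q\in\Ec$ be the normalizations of $F+H$ and $F-H$. Then
$\ip PF=\nf{F+H}/2>0$ and $\ip QF=\nf{F-H}/2>0$, so
\begin{equation}
\label{eq:reflect}
\alpha\big(\ip P{X^*}P-\ip Q{X^*}Q\big)=\alpha DH=-A .
\end{equation}
Define
\[
\ell_P(X)=\ip PX-\epsilon\nf X,\qquad \phi_P(X)=\tfrac12\big(\ell_P(X)_+\big)^2,
\]
define $\phi_Q$ in the same way, and put
$f_1(\Theta)=f_0(\Theta)+\alpha(\phi_P(X)-\phi_Q(X))$.

The function $\phi_P$ is continuously differentiable. Its gradient is
$\ell_P(X)_+(P-\epsilon\widehat X)$ with $\widehat X=X/\nf X$, and is zero at $X=0$.
As $\ell_P$ is concave, on any line it is positive on an open interval, and
$\phi_P$ vanishes off that interval. On the interval, the second derivative in the
direction $\Delta$ is
\[
\ip{P-\epsilon\widehat X}{\Delta}^2
-\epsilon\,\frac{\ell_P(X)}{\nf X}\big(\nf\Delta^2-\ip{\widehat X}\Delta^2\big),
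\]
which lies between $-\epsilon\nf\Delta^2$ and $(1+\epsilon)^2\nf\Delta^2$. The same
holds for $\phi_Q$. So along every line, except at finitely many points,
\begin{equation}
\label{eq:curv1}
|(f_1-f_0)''|\le\alpha(1+4\epsilon)\nf\Delta^2 .
\end{equation}
Since $0\le\ip P{X^*}\le D$, we have
$\nf{\nabla\phi_P(X^*)-\ip P{X^*}P}\le2\epsilon D$, and likewise for $Q$. Let
$R=\nabla f_1(\Theta^*)$. By \eqref{eq:reflect}, $R$ is within $4\epsilon D$ of
$-(N/k)W'$ in Frobenius norm. Together with \eqref{eq:Wsmall} and $N\le D$, this
gives
\begin{equation}
\label{eq:Rsmall}
|\ip R\Delta|\le5\epsilon D\nf\Delta\qquad\text{for all }\Delta\in\Xi' .
\end{equation}
Both \eqref{eq:curv1} and \eqref{eq:Rsmall} also hold when $\alpha=0$.

\medskip
{\bf Cancelling the remainder.} With $Y=\Theta-\Theta^*$, put
\[
\chi(Y)=\big(1-4\nf Y^2/D^2\big)_+^3,\qquad f(\Theta)=f_1(\Theta)-\ip RY\chi(Y).
\]
Then $\nabla f(\Theta^*)=0$. The function $\chi$ is twice continuously
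differentiable and vanishes for $\nf Y\ge D/2$. Its derivatives in a direction
$\Delta$ satisfy $|\chi'|\le12\nf\Delta/D$ and $|\chi''|\le120\nf\Delta^2/D^2$.

Let $\Theta_1,\Theta_2\in\Xi(k^{1/4},k^{3/2},k^{3/2})$ and
$\Delta=\Theta_2-\Theta_1$. For large $m$, the matrix $\Delta$ lies in $\Xi'$, and
so does $Y$ at every point of the segment from $\Theta_1$ to $\Theta_2$. By
\eqref{eq:Rsmall}, along this segment
\[
|(f-f_1)''|\le2|\ip R\Delta||\chi'|+|\ip RY||\chi''|\le(120+300)\epsilon\nf\Delta^2 .
\]
Since $f_0''=\nf\Delta^2$, combining this with \eqref{eq:curv1} gives
\[
\big|f''-\nf\Delta^2\big|\le(\alpha+424\epsilon)\nf\Delta^2\le\delta\nf\Delta^2 .
\]
Integrating twice proves \eqref{eq:rsc} with $\mu=1-\delta$ and $L=1+\delta$.

Finally, suppose $\Theta$ is not informative. Then $\ell_P(X)\le0$ and
$\ell_Q(X)\le0$, because $P$ and $Q$ are unit elements of $\Ec$. Also $\nf Y>D/2$
by \eqref{eq:far}. So all the added terms and their gradients vanish at $\Theta$.
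\qed

\subsection{Proof of Lemma~\ref{lem:test}}
\label{sec:pf-test}

Let $X=\Theta-\Theta^0$, and reject if $X=0$. Otherwise let $z_i$ be the norm of row
$i$ of $X$ divided by $\nf X$, and put
\[
S=\{i\ge1:\ z_i^2\ge\epsilon^2/(9k)\}.
\]
Form a second set in the same way from $X^\top$. Accept if
$\lambda_{\max}(W_{S,S})\ge\epsilon^2k/9$ for at least one of the two sets (ignoring
an empty set).

Both sets have at most $9k/\epsilon^2$ elements. Under $G(m,1/2)$, by
\eqref{eq:random}, with probability $1-o(1)$ every submatrix of this size has norm
$O(\sqrt{k\log m})=o(k)$. On this event every $\Theta$ is rejected.

Now let $\Theta$ be informative. Then
$\|X^\top u\|_2^2+\|Xu\|_2^2\ge\nf{P_\Ec X}^2\ge\epsilon^2\nf X^2$. By symmetry we may
assume $\|X^\top u\|_2\ge\frac23\epsilon\nf X$. The triangle inequality gives
$\sum_{i\in K}z_i\ge\frac23\epsilon\sqrt k$. The indices in $K\setminus S$
contribute at most $\frac13\epsilon\sqrt k$ to this sum. By Cauchy--Schwarz,
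\[
\sqrt{|K\cap S|}\ge\sum_{i\in K\cap S}z_i\ge\tfrac13\epsilon\sqrt k .
\]
All entries of $W$ on $(K\cap S)\times(K\cap S)$ equal one. Hence
$\lambda_{\max}(W_{S,S})\ge|K\cap S|\ge\epsilon^2k/9$, and the procedure accepts.
\qed

\subsection{Proof of Corollary~\ref{cor:radius}}
\label{sec:pf-radius}

A direct calculation from \eqref{eq:constants} shows that
\begin{equation}
\label{eq:radii}
\rho_{\rm op}^2=\frac2{2+\gamma^2},\qquad
\sqrt{1-\rho_F^2}=\frac{\gamma^2}{2+\gamma^2}.
\end{equation}

(i) A unit vector in the column space of $\Theta^*$ has the form $\Theta^*y$ with
$\|y\|_2\le1/\sigma_{\min}$, and
$P_{U_0}^\perp\Theta^*y=P_{U_0}^\perp(\Theta^*-\Theta^0)y$. The same argument applies
to rows, so
\begin{equation}
\label{eq:sin}
\sin\theta_i\le\|\Theta^0-\Theta^*\|_2/\sigma_{\min},\qquad i=1,2 .
\end{equation}
In the operator norm case, {\bf (A)} thus holds with
$\Lambda^2=2(1-\rho^2)/\rho^2$. This exceeds $\gamma^2$ by \eqref{eq:radii}.

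For the Frobenius case, let $\Theta^*=\bar U\Sigma\bar V^\top$ be a compact singular
value decomposition. Put $B_1=\bar U^\top P_{U_0}\bar U$,
$B_2=\bar V^\top P_{V_0}\bar V$ and $h_i=\sin^2\theta_i$. If $x_i$ is a unit
eigenvector for the smallest eigenvalue of $B_i$, then
$0\preceq B_i\preceq{\rm Id}-h_ix_ix_i^\top$. Since
$\Theta^0=P_{U_0}\Theta^0P_{V_0}$,
\begin{align*}
\nf{\Theta^0-\Theta^*}^2
&\ge\nf{\Theta^*}^2-\nf{P_{U_0}\Theta^*P_{V_0}}^2
=\tr\Sigma^2-\tr(\Sigma B_1\Sigma B_2)\\
&\ge h_1\|\Sigma x_1\|_2^2+h_2\|\Sigma x_2\|_2^2-h_1h_2(x_1^\top\Sigma x_2)^2\\
&\ge h_1(1-h_2)\|\Sigma x_1\|_2^2+h_2\|\Sigma x_2\|_2^2
\ \ge\ \sigma_{\min}^2(1-\cos^2\theta_1\cos^2\theta_2).
\end{align*}
So $\cos\theta_1\cos\theta_2\ge p:=\sqrt{1-\rho^2}$. As
$\cos(\theta_1-\theta_2)\le1$, we also have $\sin\theta_1\sin\theta_2\le1-p$. If an
angle is zero, {\bf (A)} holds for every $\Lambda$. Otherwise
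\[
\cot^2\theta_1+\cot^2\theta_2\ge2\cot\theta_1\cot\theta_2\ge\frac{2p}{1-p}=:\Lambda^2,
\]
and $\Lambda>\gamma$ by \eqref{eq:radii}.

(ii) Soft threshold the rows of $\Theta^0$, then its columns, and then its singular
values, at the levels $s_1$, $s_2$ and $r$. The result lies in $\Xi(r,s_1,s_2)$. By
Lemma~\ref{lem:soft}, its distance to $\Theta^*$ is at most
$(1-1/c)^{-3/2}\rho\sigma_{\min}$. Choose $c>1$ with $(1-1/c)^{-3/2}\rho<\rho_F$ and
apply (i).

(iii) Take $\theta_1=\theta_2=\theta$ in the instances of
Section~\ref{sec:sketch2}. Then $\sigma_{\min}=1$, and
\[
\nf{\Theta^0-\Theta^*}=\sqrt{1-\cos^4\theta},\qquad
\|e_0e_0^\top-\Theta^*\|_2=\sin\theta .
\]
When $2\cot^2\theta=\gamma^2$, these equal $\rho_F$ and $\rho_{\rm op}$ by
\eqref{eq:radii}. Choose $\theta$ slightly larger, with rational sine and cosine.
Then $\Theta^0$, respectively $e_0e_0^\top$, is a known one-entry matrix in the
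given ball, and the proof of Theorem~\ref{thm:lower} applies to these instances.
\qed

\subsection{Proof of Lemma~\ref{lem:stat}}
\label{sec:pf-stat}

Let $\bar s_i=\min\{5s_i,m_i\}$, so that
$s_i^*\le\bar s_i\le15\kappa s_i^*/\omega$. There are at most
$\prod_i(em_i/\bar s_i)^{\bar s_i}$ supports of size $\bar s_1\times\bar s_2$. On
each of them, the matrices of unit Frobenius norm and rank at most $2r$ have a
$1/4$-net of size at most $36^{2r(\bar s_1+\bar s_2+1)}$ \cite[Lemma~3.1]{CP}. Let
$\mathcal N$ be the union of these nets. Then
$\log|\mathcal N|\le C\kappa\Psi/\omega$.

A matrix and its net point differ by a matrix of rank at most $4r$ on the same
support. So \eqref{eq:noise} gives
\[
\es\le\max_{\Delta\in\mathcal N}\ip{\nabla f(\Theta^*)}\Delta+\frac{\sqrt2}4\es .
\]
Each variable $\ip{\nabla f(\Theta^*)}\Delta=-\ip E{X\Delta}/n$ is sub-Gaussian with
variance proxy at most $\sigma^2L/n$. By a union bound, the maximum is at most
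$\sigma\sqrt{2L(\log|\mathcal N|+\Psi)/n}$ with probability at least $1-e^{-\Psi}$.
\qed

\section{Conclusion}
\label{sec:conclusion}

For recovery of a low rank and two-way sparse matrix, the quality of a pair of
subspace estimates is measured by the single number
$\cot^2\theta_1+\cot^2\theta_2$. Above $(\kappa-1)^2/(4\kappa)$, AGT converges
linearly to the statistical error, whatever the spectrum of the target. Below it,
under the planted clique hypothesis, no efficient first order method can guarantee
a constant factor of progress. The case of equality is not settled here. The lower
bound is a worst case statement about losses given by an oracle, and its loss is not
quadratic. Whether the same threshold holds for explicitly given least squares
problems remains open.

\begin{thebibliography}{99}

\bibitem{AS} K.~Axiotis and M.~Sviridenko. Iterative hard thresholding with adaptive
regularization: sparser solutions without sacrificing runtime. \emph{ICML}, 2022.
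arXiv:2204.08274.

\bibitem{BR} Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse
principal component detection. \emph{COLT}, 2013.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan. Tight oracle inequalities for low-rank matrix
recovery from a minimal number of noisy random measurements. \emph{IEEE Trans.
Inform. Theory}, 57, 2011.

\bibitem{EKPU} H.~Eisenmann, F.~Krahmer, M.~Pfeffer and A.~Uschmajew. Riemannian
thresholding methods for row-sparse and low-rank matrix recovery. \emph{Numer.
Algorithms}, 93:669--693, 2023.

\bibitem{FGJR} S.~Foucart, R.~Gribonval, L.~Jacques and H.~Rauhut. Jointly low-rank
and bisparse recovery: questions and partial answers. arXiv:1902.04731, 2019.

\bibitem{HMT} N.~Halko, P.-G. Martinsson and J.~A. Tropp. Finding structure with
randomness: probabilistic algorithms for constructing approximate matrix
decompositions. \emph{SIAM Review}, 53, 2011.

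\bibitem{Latent} High-dimensional low-rank matrix regression with unknown latent
structures. Preprint, arXiv:2510.22106, 2025.

\bibitem{KM} C.~K\"ummerle and J.~Maly. Recovering simultaneously structured data via
non-convex iteratively reweighted least squares. \emph{NeurIPS}, 2023.

\bibitem{LWB} K.~Lee, Y.~Wu and Y.~Bresler. Near optimal compressed sensing of a class
of sparse low-rank matrices via sparse power factorization. \emph{IEEE Trans.
Inform. Theory}, 64, 2018. arXiv:1312.0525.

\bibitem{LMW} H.~Lin, V.~Mirrokni and D.~P. Woodruff. The condition-number barrier in
sparse least squares. arXiv:2608.02588, 2026.

\bibitem{LB} H.~Liu and R.~F. Barber. Between hard and soft thresholding: optimal
iterative thresholding algorithms. arXiv:1804.08841, 2018.

\bibitem{RISRO} Y.~Luo, W.~Huang, X.~Li and A.~R. Zhang. Recursive importance
sketching for rank constrained least squares: algorithms and high-order
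convergence. \emph{Operations Research}, 72, 2024.

\bibitem{MMS} Z.~Ma, Z.~Ma and T.~Sun. Adaptive estimation in two-way sparse
reduced-rank regression. arXiv:1403.1922, 2014.

\bibitem{MW} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection.
\emph{Ann. Statist.}, 43, 2015.

\bibitem{Maleki} A.~Maleki. Coherence analysis of iterative thresholding algorithms.
arXiv:0904.1193, 2009.

\bibitem{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method
Efficiency in Optimization}. Wiley, 1983.

\bibitem{Nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}.
Kluwer, 2004.

\bibitem{Oymak} S.~Oymak, A.~Jalali, M.~Fazel, Y.~C. Eldar and B.~Hassibi.
Simultaneously structured models with application to sparse and low-rank matrices.
\emph{IEEE Trans. Inform. Theory}, 61, 2015.

\bibitem{TMC} T.~Tong, C.~Ma and Y.~Chi. Accelerating ill-conditioned low-rank matrix
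estimation via scaled gradient descent. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem{YGK} M.~Yu, V.~Gupta and M.~Kolar. Recovery of simultaneous low rank and
two-way sparse coefficient matrices, a nonconvex approach. arXiv:1802.06967, 2018.

\bibitem{ZFZW} X.~Zhang, Z.~Fan, W.~Zhang and D.~Wang. Scale-invariant robust
estimation of high-dimensional Kronecker-structured matrices. arXiv:2512.19273,
2025.

\end{thebibliography}

\end{document}
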